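\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf The Sharp Price of Unbiasedness for Point Estimation in Adaptive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-dependent sample size biases the conventional estimator of a treatment effect, and the standard ways of removing this bias can inflate the mean squared error (MSE) without limit. We determine how much exact unbiasedness has to cost. Consider any model with a transitive sequence of sufficient statistics, any parameter that is unbiasedly estimable at the first look, and any known rule for choosing the sample size. We show that an exactly unbiased estimator lies within mean squared distance $2Q$ of the conventional one, where $Q$ is an expected quadratic variation of the fixed-sample estimates beyond the stopping time. The inequality holds separately for every design and every parameter value, with no logarithmic factor and no dependence on the number of looks. No choice of unbiased estimator can lower the constant $2$. For a normal mean the distance is at most $2\sigma^2E(1/N)$, and in every design the variance of the estimator, averaged over any slowly varying prior, is within a factor of about $3$ of the smallest MSE available to any estimator, biased or not. Nonregular and nonparametric models are covered, while an example shows that adaptive allocation between arms cannot be. For the normal version of a design proposed for the Adaptive COVID-19 Treatment Trial (ACTT), we also prove that the estimator strictly dominates the usual Rao--Blackwell estimator.
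\end{abstract}

\section{Introduction}

With a fixed sample size, conditioning on a sufficient statistic often produces an unbiased estimator that is hard to improve. The situation changes when accumulating data decide how long a trial runs. The fixed-sample estimator evaluated at the final sample size is then biased. Girshick, Mosteller and Savage (1946) and Blackwell (1947) restored unbiasedness by conditioning a first-stage estimator on the final sufficient statistic, and their construction remains the standard one for group sequential trials (Emerson and Fleming, 1990; Jung and Kim, 2004). The sufficient statistic is generally incomplete, however, and a uniformly best unbiased estimator need not exist (Liu and Hall, 1999; Liu et al., 2006). For sample size re-estimation one can also average the stagewise estimates with fixed weights (Brannath, K\"onig and Bauer, 2006) or condition on the interim decision (Broberg and Miller, 2017; Kunzmann and Kieser, 2017). The review of Robertson et al.\ (2023) reports that unbiased methods tend to have a larger MSE than the conventional estimator.

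How much of this loss is unavoidable? Zhan, Fu and Kang (2021) ask for efficient estimation after an adaptive trial, and use a neural network to learn the best weight for combining two base estimators. Their ensemble is only approximately unbiased, needs a parametric model, and has a risk bound with remainder terms. Other finite-sample results concern the biased sample mean. Berckmoes, Ivanova and Molenberghs (2018) bound its bias and MSE by quantities that grow with the number of looks. Shin, Ramdas and Rinaldo (2021) bound them through $E(1/N)$, where $N$ is the final sample size, and ask whether knowledge of the rule allows a generic removal of the bias. We know of no published result that compares the variance of an exactly unbiased estimator with the MSE of the conventional one for a general design.

In this article, we prove such a comparison with the best possible constant. Theorem~\ref{thm:main} applies to every stopping rule and every parameter estimable at the first look, and Theorem~\ref{thm:sharp} shows that no unbiased estimator satisfies a better inequality of the same form. For a normal mean, the conclusion is that exact removal of the bias moves the estimate by at most $\sqrt2$ standard errors in mean square, whatever the design. Theorem~\ref{thm:bayes} turns this into a guarantee against all competing estimators in the design actually used, including the oracle ensemble that Zhan, Fu and Kang aim to imitate.

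The estimator itself comes from classical ideas. It is Blackwell's estimator, applied after replacing the design by an equivalent one that depends only on the current sufficient statistic (Bahadur, 1954). For group sequential tests it is the truncation-adaptable estimator of Liu and Hall (1999), which Emerson and Kittelson (1997) compute recursively. Our contribution is the inequality, its sharpness and its consequences.

Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:point} states the main results. Two examples follow in Section~\ref{sec:ex}, and the ACTT design is treated in Section~\ref{sec:actt}. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials at the end of the article.

\section{An unbiased ensemble estimator}
\label{sec:est}

The data have distribution $P_\phi$, and the parameter of interest is a real number $\theta=\theta(\phi)$. The protocol lists looks $k=1,\dots,L$, with $L\le\infty$, which include every value that the final sample size can take. Let $\mathcal F_k$ be generated by the observations that would be available at look $k$ if the trial ran that far, together with any external randomization.

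A \emph{design} is a known stopping time $K\le L$ of $(\mathcal F_k)$ that is almost surely finite under every $P_\phi$. It may depend on the whole history and may be decided long before it is reached. Thus group sequential tests and sample size re-estimation in any number of stages are both included. We work under the following conditions on statistics $M_k$ and $T_k$.
\begin{enumerate}
\item[A.1] $M_k$ is $\mathcal F_k$-measurable and sufficient: the conditional distribution of the data in $\mathcal F_k$ given $M_k$ does not depend on $\phi$.
\item[A.2] Given $M_k$, the statistic $M_{k+1}$ is independent of $\mathcal F_k$.
\item[A.3] $T_1$ is a function of $M_1$ with mean $\theta$ and finite variance, and $T_{k+1}=E(T_k\mid M_{k+1})$.
\end{enumerate}
{\bf Remarks:} Condition A.2 is Bahadur's transitivity. For independent and identically distributed (i.i.d.) observations, A.1 and A.2 always hold with $M_k$ the empirical distribution, so no parametric model is required. In an exponential family one can take the running sum of the natural statistic. Condition A.3 asks only that $\theta$ be unbiasedly estimable at the first look. The $T_k$ are then the usual fixed-sample estimators, such as sample means, U-statistics or minimum variance unbiased estimators. We call $T_K$ the \emph{conventional estimator}.

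\medskip
Define
\[
d_k=P(K=k\mid M_k),\qquad a_k=P(K>k\mid M_k),\qquad q_k=d_k+a_k .
\]
These are known functions of $M_k$ by A.1, and $q_{k+1}=E(a_k\mid M_{k+1})$ by A.2. The estimator is
\begin{equation}
\label{eq:U}
U=u_K,\qquad\text{where}\quad u_1=T_1,\quad u_{k+1}=\frac{E(a_ku_k\mid M_{k+1})}{E(a_k\mid M_{k+1})},
\end{equation}
with $u_{k+1}=T_{k+1}$ if the denominator vanishes. Each $u_{k+1}$ is an ensemble of the estimates that could have been reported one look earlier, weighted by the probability of continuing from there. It involves no unknown parameter, so it can be specified before the trial starts.

\begin{prop}
\label{prop:unb}
Under A.1--A.3, $E(U)=\theta$ for every $\phi$, and $E\,h(U)\le E\,h(T_1)$ for every nonnegative convex $h$. If $K$ is the first $k$ at which $M_k$ leaves a prescribed set $C_k$, then $U=E(T_1\mid K,M_K)$.
\end{prop}

The results below therefore apply to the standard unbiased estimators of group sequential analysis. For history-dependent designs, $U$ generally differs from $E(T_1\mid K,M_K)$, and we will see that the difference matters.

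\section{Point estimation of $\theta$}
\label{sec:point}

\subsection{Mean squared error}

Put $D_k=T_k-T_{k+1}$ and $V_k=E(D_k^2\mid M_{k+1})$, and define
\begin{equation}
\label{eq:Q}
Q=E\sum_{K\le k<L}\frac{D_k^2+2V_k}{3}.
\end{equation}
This measures how much the fixed-sample estimate would still have fluctuated had the trial gone on. If $K=k$ is not random and $L<\infty$, then $Q=\var(T_k)-\var(T_L)$. So $Q$ plays the role of a squared standard error at the stopping time.

\begin{thm}
\label{thm:main}
Under A.1--A.3, for every design and every $\phi$,
\begin{equation}
\label{eq:main}
E(U-T_K)^2\le 2Q .
\end{equation}
Consequently $|E(T_K)-\theta|\le\sqrt{2Q}$, and
\begin{equation}
\label{eq:sd}
\sqrt{\var(U)}\le\sqrt{E(T_K-\theta)^2}+\sqrt{2Q}.
\end{equation}
Suppose that $E(e^{\lambda D_k}\mid M_{k+1})\le e^{\lambda^2\tau_k^2/2}$ for all real $\lambda$, where $\tau_k^2$ is a function of $M_{k+1}$. Then $Q$ may be replaced throughout by $E\sum_{K\le k<L}\tau_k^2$.
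\end{thm}

The difficulty is that every look perturbs $u_k-T_k$, and the perturbations can reinforce one another. Adding their norms gives a bound that deteriorates with the range of possible sample sizes. The proof in Appendix B follows instead the single quantity
\[
E\,\frac{q_k^2\,(u_k-T_k)^2}{-(1-q_k)\log(1-q_k)},
\]
slightly regularized. The entropy in the denominator pays for each new perturbation, and stopping lowers the quantity by at least the squared correction reported at that look.

The next theorem shows that nothing is lost in this argument.

\begin{thm}
\label{thm:sharp}
Let the observations be i.i.d.\ $N(\mu,1)$. For every $\eta>0$ there are finitely many looks, a bounded estimator $T_1$ of $\theta=E_\mu(T_1)$, and a design that fixes the final sample size at the first look, such that at $\mu=0$ every unbiased estimator $U'$ of $\theta$ satisfies
\[
E(U'-T_K)^2\ \ge\ \{E(T_K)-\theta\}^2\ \ge\ (2-\eta)Q\ >\ 0 .
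\]
\end{thm}

Together, the two theorems say that the supremum of $\inf_{U'}E(U'-T_K)^2/Q$ over models, estimands, designs and parameter values is exactly $2$. The single rule (\ref{eq:U}) achieves this bound at all parameter values at once.

\subsection{Comparison with the best estimator for a given design}

Let $x_1,x_2,\dots$ be i.i.d.\ $N(\theta,\sigma^2)$ with $\sigma$ known. Let the looks have sizes $n_1<n_2<\cdots$, and write $N=n_K$ and $M_k=T_k=\bar x_{n_k}$. Given $M_{k+1}$, the increment $D_k$ is centered normal with variance $\sigma^2(1/n_k-1/n_{k+1})$. The last part of Theorem~\ref{thm:main} gives the following.

\begin{coro}
\label{cor:normal}
For every design with $N\le n_{\max}\le\infty$ and every $\theta$,
\[
E_\theta(U-\bar x_N)^2\le 2\sigma^2\,E_\theta\Big(\frac1N-\frac1{n_{\max}}\Big).
\]
\end{coro}

The same calculation applies to a contrast in a normal linear model with known error variance and prescribed design matrices. The bound is then $2E(v_K)$, where $v_k$ is the fixed-sample variance at look $k$.

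The usual unbiased estimators have no such property. Take $\sigma=1$, $\theta=0$ and an integer $m\ge2$. Let $N=m$, $m+1$ or $1$ according as $x_1\le0$, $0<x_1\le m$ or $x_1>m$. The only stage that is always observed gives the estimator $x_1$, with variance $1$. Its Rao--Blackwell version $E(x_1\mid N,\bar x_N)$ has variance at least $2/\pi$, because $N$ reveals the sign of $x_1$. In contrast, Corollary~\ref{cor:normal} gives $\var(U)=O(1/m)$.

We next compare $U$ with arbitrary estimators. A pointwise comparison is impossible, since a constant has zero risk at one point. We therefore average over a weight function satisfying the following condition.
\begin{enumerate}
\item[B.1] $\pi$ is a positive probability density, and $\log\pi$ is Lipschitz with constant $\delta\sqrt{n_1}/\sigma$.
\end{enumerate}
An example is a Laplace density with any center and with scale $1/\delta$ first-look standard errors.

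\begin{thm}
\label{thm:bayes}
In the normal model, for every design and every $\pi$ satisfying B.1,
\begin{align}
\int\var_\theta(U)\,\pi(\theta)\,d\theta&\le 3(1+\delta)^4\,\inf_{\widehat\theta}\int E_\theta(\widehat\theta-\theta)^2\,\pi(\theta)\,d\theta,\label{eq:b1}\\
\int\var_\theta(U)\,\pi(\theta)\,d\theta&\le 3(1+\delta)^2\int E_\theta(\sigma^2/N)\,\pi(\theta)\,d\theta.\label{eq:b2}
\end{align}
The infimum is over all estimators, which may be biased and may depend on $\pi$.
\end{thm}

Inequality (\ref{eq:b2}) compares $U$ with the oracle ensemble. Suppose the trial has a fixed number of stages, whose positive sizes $m_h$ are chosen from earlier data. The stagewise means are unbiased and uncorrelated. Their combination with weights $w_h$ summing to one has variance $\sigma^2E_\theta\sum_hw_h^2/m_h$, which is at least $E_\theta(\sigma^2/N)$ by the Cauchy--Schwarz inequality. Hence (\ref{eq:b2}) remains true with $E_\theta(\sigma^2/N)$ replaced by the variance under the optimal weights, even though those weights depend on the unknown $\theta$.

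\subsection{The role of nested sample sizes}

Theorem~\ref{thm:main} covers trials with several arms when the possible final vectors of arm sizes are nested, that is, totally ordered coordinatewise. These vectors then serve as the looks. One incomparable pair is enough to destroy the conclusion.

\begin{prop}
\label{prop:alloc}
For every $m\ge2$ there is a two-arm design with response rates $p_1,p_2$ and possible final sizes $(m,m)$, $(1,3m)$ and $(m,3m)$ that has the following property. At both $(p_1,p_2)=(1/4,1/2)$ and $(3/4,1/2)$, the difference of sample proportions has MSE $O(1/m)$. At one of these two points, each unbiased estimator of $p_1-p_2$ has variance at least $1/64$.
\end{prop}

\section{Examples}
\label{sec:ex}

In this section there is a look at every sample size $n\ge n_1$, and we index the looks by $n$.

\subsection{Scale-uniform family}

Consider the uniform distribution on $\big((1-\kappa)\theta,(1+\kappa)\theta\big)$ with known $\kappa\in(0,1)$, which Zhan, Fu and Kang (2021) use as a test case outside regular models. Let $M_n$ be the pair of extremes, $T_n$ the midrange, $R_n$ the range and $\ell=2\kappa\theta$. Appendix F shows that, for every design,
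\begin{equation}
\label{eq:unif}
E(U-T_N)^2\le E\Big\{\frac{2\ell^2}{3N^2}+\frac{(\ell-R_N)^2}{6}\Big\}.
\end{equation}
The general inequality thus produces the faster rate $N^{-2}$ that belongs to this model.

\subsection{Mean of an unspecified distribution}

Let the $x_i$ be i.i.d.\ with mean $\theta$ and finite variance $\sigma^2$. Take $M_n$ to be the empirical distribution and $T_n=\bar x_n$. Then $U$ is a convex combination of the observations, and it is unbiased for every such distribution under which the trial stops almost surely.

\begin{coro}
\label{cor:np}
Put $\widetilde\sigma_N^2=N^{-1}\sum_{i\le N}(x_i-\theta)^2$. For every design,
\[
E(U-\bar x_N)^2\le 2E\{(\sigma^2+\widetilde\sigma_N^2)/N\}.
\]
Moreover, consider a sequence of designs indexed by $m$, with $n_1\ge cm$ for a fixed $c\in(0,1]$ and $N/m\to1$ in probability. Then $mE(U-\bar x_m)^2\to0$, and in particular $m\var(U)\to\sigma^2$.
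\end{coro}

So when the sample size stabilizes, exact unbiasedness costs nothing to first order. This requires no smoothness of the rule and no moment beyond the second.

\section{Adaptive COVID-19 Treatment Trial}
\label{sec:actt}

In the design that Zhan, Fu and Kang (2021) study for the ACTT, each arm first enrolls $100$ patients with a binary endpoint. Each arm then receives $50$ more patients if the observed difference exceeds $0.16$, and $250$ more otherwise. We take the two looks at $150$ and $350$ patients per arm. Let $M_k$ be the pair of response counts and $T_k$ the difference of proportions.

The estimator is $U=T_1$ if $N=150$ and $U=E(T_1\mid M_2,N=350)$ otherwise, a ratio of finite hypergeometric sums. It is exactly unbiased and lies in $[-1,1]$. With two looks the argument for Theorem~\ref{thm:main} simplifies and gives, for all response rates,
\begin{equation}
\label{eq:actt}
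E(U-T_K)^2\le \frac{2}{1047}\,P(N=150).
\end{equation}

More can be said for normal observations with known variance. Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be the two stagewise means, let $n^{(1)}$ be the first-stage size, and put
\[
U_w=E\{w\Delta^{(1)}+(1-w)\Delta^{(2)}\mid N,\bar x_N\}.
\]
Each $U_w$ is unbiased and at least as precise as the corresponding fixed-weight average. The usual Rao--Blackwell estimator is $U_1$, and the conditionally unbiased estimator of Broberg and Miller (2017) is $U_0$.

\begin{thm}
\label{thm:dom}
Let $r\ge2$ and $n^{(1)}<N_1<\dots<N_r$. Suppose that $N=N_j$ when $\Delta^{(1)}\in A_j$, where the $A_j$ are intervals of positive length that partition the line. For every $\theta$, $\var_\theta(U_w)$ is a strictly convex quadratic in $w$, and its minimizer lies strictly between $n^{(1)}/N_r$ and $n^{(1)}/N_1$. Hence both $U_0$ and $U_1$ are strictly dominated, at every $\theta$, by other unbiased estimators. If $r=2$, then $U=U_{n^{(1)}/N_1}$, and $U$ strictly dominates $U_1$.
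\end{thm}

For the ACTT sample sizes the interval is $(2/7,2/3)$. Every point of it is closer to $1/2$ than to $0$ or $1$. Therefore the plain average $U_{1/2}=(U_0+U_1)/2$ has strictly smaller variance than each of its two base estimators at every treatment effect. In this model, that is an exact, finite-sample form of the improvement that ensemble learning seeks.

\section{Discussion}
\label{sec:disc}

When the possible sample sizes are nested, the cost of exact unbiasedness is governed by one inequality with constant $2$, for all the models and estimands of Section~\ref{sec:est}. Any risk bound for the conventional estimator transfers to an exactly unbiased estimator through (\ref{eq:sd}). Without nesting, Proposition~\ref{prop:alloc} shows that the cost can be unbounded.

The results have limits. The constant $2$ is sharp over all estimands, but we have not determined the best constant for the normal mean alone, nor the best factor in Theorem~\ref{thm:bayes}. The adaptation rule must be known. For normal or binary data each step of (\ref{eq:U}) is a convolution once the $a_k$ have been computed from the protocol. In the nonparametric model it is an average over subsamples, for which we offer no fast algorithm. It also remains open which non-nested designs admit a bound like (\ref{eq:main}).

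\section*{Supplementary Materials}

We write $E_k(\cdot)=E(\cdot\mid M_{k+1})$. By A.2, every integrable $\mathcal F_k$-measurable $Z$ satisfies
\begin{equation}
\label{eq:trans}
E(Z\mid M_k,M_{k+1})=E(Z\mid M_k).
\end{equation}

\subsection*{Appendix A: Proof of Proposition \ref{prop:unb}}

For nonnegative convex $h$, Jensen's inequality with weights $a_k/q_{k+1}$ gives $q_{k+1}h(u_{k+1})\le E_k\{a_kh(u_k)\}$. Also $E\{d_kh(u_k)\}=E\{h(U);K=k\}$. Since $q_k=d_k+a_k$, summation gives, for $k\le l$,
\begin{equation}
\label{eq:jensen}
E\{h(U);k\le K<l\}+E\{q_lh(u_l)\}\le E\{q_kh(u_k)\}.
\end{equation}
Take $k=1$ and $l=L$, or let $l\to\infty$. This proves $Eh(U)\le Eh(T_1)$, and also $E(q_lu_l^2)\le E(T_1^2)$.

For $h(x)=x$ the same steps are equalities, so $E(U;K<l)+E(q_lu_l)=\theta$. If $L<\infty$, take $l=L$, where $q_L=d_L$. If $L=\infty$, use $\{E(q_lu_l)\}^2\le P(K\ge l)E(T_1^2)\to0$. In both cases $E(U)=\theta$.

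For an exit rule, $a_k=q_k1\{M_k\in C_k\}$. Suppose that $E(T_11\{K\ge k\}\mid M_k)=q_ku_k$, which is true for $k=1$. Multiplying by the indicators of $M_k\notin C_k$ and of $M_k\in C_k$ gives
\[
E(T_11\{K=k\}\mid M_k)=d_ku_k,\qquad E(T_11\{K>k\}\mid M_k)=a_ku_k .
\]
The first identity is the claim on $\{K=k\}$. The second, with (\ref{eq:trans}), gives the induction hypothesis for $k+1$. \qed

\subsection*{Appendix B: Proof of Theorem \ref{thm:main}}

We use the Bellman function method (Burkholder, 1984; Nazarov, Treil and Volberg, 1999) together with the following standard lemma. Its first part is a weighted Pinsker inequality, in the spirit of Bolley and Villani (2005). Its second part is the entropy bound that Russo and Zou (2016) apply to selection bias.

\begin{lem}
\label{lem:ent}
Let $b\in[0,1]$ be random with mean $\bar b$, and put $G=E(b\log b)-\bar b\log\bar b$. If $D$ has mean zero and finite variance, then
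\[
\{E(bD)\}^2\le G\cdot\tfrac23E\{(b+2\bar b)D^2\}.
\]
If $Ee^{\lambda D}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$, then also $\{E(bD)\}^2\le G\cdot2\bar b\tau^2$.
\end{lem}

\begin{proof}
We may assume $\bar b>0$. Put $x=b/\bar b$ and $\psi(x)=x\log x-x+1\ge0$, so that $G=\bar b\,E\psi(x)$. The function $(2x+4)\psi(x)-3(x-1)^2$ vanishes at $1$ together with its derivative, and its second derivative is $4\psi(x)/x\ge0$. It is therefore nonnegative. The Cauchy--Schwarz inequality gives
\[
\{E(xD)\}^2=[E\{(x-1)D\}]^2\le E\psi(x)\cdot\tfrac23E\{(x+2)D^2\},
\]
and multiplying by $\bar b^2$ proves the first part. For the second, Jensen's inequality gives $\lambda E(xD)\le E(x\log x)+\log Ee^{\lambda D}\le G/\bar b+\lambda^2\tau^2/2$. Now optimize over $\lambda$.
\end{proof}

{\it Step 1: the Bellman function.} Fix $\epsilon>0$. For $q\in[0,1]$ put
\[
f(q)=-(1-q)\log(1-q)+\epsilon q,\qquad g(q)=q^2/f(q),\qquad g(0)=0 .
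\]
The function $f$ is concave, with $f(0)=0$, $f'(0)=1+\epsilon$ and $f(1)=\epsilon$. Hence $g(q)/q=q/f(q)$ is nondecreasing and at least $1/(1+\epsilon)$. It follows that
\begin{equation}
\label{eq:kill}
g(q)-g(a)\ge\frac{q-a}{1+\epsilon}\qquad(0\le a\le q\le1).
\end{equation}

{\it Step 2: passing to the next look.} Put $e_k=u_k-T_k$, so that $e_1=0$. Put $b_k=1-a_k$ and $\bar b_k=E_k(b_k)=1-q_{k+1}$. Since $E_k(D_k)=0$, the recursion (\ref{eq:U}) becomes
\begin{equation}
\label{eq:err}
q_{k+1}e_{k+1}=E_k\{a_k(e_k+D_k)\}=E_k(a_ke_k)-E_k(b_kD_k).
\end{equation}
Let $G_k=E_k(b_k\log b_k)-\bar b_k\log\bar b_k$. The linear part of $f$ commutes with $E_k$, so
\begin{equation}
\label{eq:gap}
E_kf(a_k)+G_k=f(q_{k+1}).
\end{equation}

Let $c_k=\frac23E_k\{(b_k+2\bar b_k)D_k^2\}$, or $c_k=2\bar b_k\tau_k^2$ for the last part of the theorem. Applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:ent} conditionally on $M_{k+1}$ gives
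\[
|E_k(a_ke_k)|\le\sqrt{E_k\{g(a_k)e_k^2\}}\,\sqrt{E_kf(a_k)},\qquad |E_k(b_kD_k)|\le\sqrt{c_k}\,\sqrt{G_k}.
\]
Add these bounds, apply the Cauchy--Schwarz inequality in $\mathbb R^2$, and use (\ref{eq:err}) and (\ref{eq:gap}). We obtain
\[
q_{k+1}^2e_{k+1}^2\le\big[E_k\{g(a_k)e_k^2\}+c_k\big]\,f(q_{k+1}).
\]
Therefore $g(q_{k+1})e_{k+1}^2\le E_k\{g(a_k)e_k^2\}+c_k$. This is trivially true also where $q_{k+1}=0$.

{\it Step 3: summation.} Take expectations and apply (\ref{eq:kill}) with $q=q_k$ and $a=a_k$:
\[
E\{g(q_{k+1})e_{k+1}^2\}+\frac{E(d_ke_k^2)}{1+\epsilon}\le E\{g(q_k)e_k^2\}+E(c_k).
\]
We may assume that each $E(c_k)$ is finite, since otherwise there is nothing to prove. Sum over $k<l$, use $g(q_l)\ge q_l/(1+\epsilon)$, and let $\epsilon\to0$. This yields
\begin{equation}
\label{eq:trunc}
E\{(U-T_K)^2;K<l\}+E(q_le_l^2)\le\sum_{k<l}E(c_k).
\end{equation}

It remains to identify $E(c_k)$. The variable $D_k$ is a function of $(M_k,M_{k+1})$, so (\ref{eq:trans}) gives $E(b_kD_k^2)=E(D_k^2;K\le k)$. Also $\bar b_k=P(K\le k\mid M_{k+1})$. Thus, in the two cases respectively,
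\[
E(c_k)=\tfrac23E(D_k^2+2V_k;\,K\le k),\qquad E(c_k)=2E(\tau_k^2;\,K\le k).
\]
Taking $l=L$ or $l\to\infty$ in (\ref{eq:trunc}) proves (\ref{eq:main}) and its variant. The two consequences follow from $E(U)=\theta$ and Minkowski's inequality. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:sharp}}

The first inequality is Jensen's. For the second, we embed a simple random walk in the normal model by using widely separated frequencies, a device familiar from Bourgain (1983).

Fix an integer $J$ and $c>0$, and let $m\to\infty$. Take $L=J+1$ looks with $n_1=m^{J+1}$ and $n_{k+1}=n_k+m^k$. Write $y_j=\bar x_{n_{J+1-j}}$ for $0\le j\le J$, so that $y_J$ is the mean at the first look. At $\mu=0$ the sequence $y_0,\dots,y_J$ has independent centered normal increments. Their variances are $s_j^2=\var(y_j-y_{j-1})\sim m^{J+1-j}/n_1^2$. Put
\[
\lambda_j=m^{1/4}/s_j,\qquad \beta_j(y)=\operatorname{sign}\sin(\lambda_jy),\qquad T_1=\sum_{j=1}^J\beta_j(y_J),\qquad \xi_j=\beta_j(y_j).
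\]
By symmetry, $\theta=0$ at $\mu=0$.

A normal variable whose variance tends to infinity becomes uniform modulo $2\pi$ in total variation, uniformly in its mean. Since $\lambda_js_j\to\infty$, this has three consequences.
\begin{enumerate}
\item[(i)] $P(\xi_j=1\mid y_0,\dots,y_{j-1})\to1/2$ uniformly. Hence the $\xi_j$ converge jointly in law to independent fair signs.
\item[(ii)] For $j>i$, $E\{\beta_j(y_J)\mid y_i\}\to0$ uniformly.
\item[(iii)] For $j\le i$, $P\{\beta_j(y_i)\ne\xi_j\}\to0$, because $\lambda_j(y_i-y_j)\to0$ in probability and $\lambda_jy_j$ is asymptotically uniform modulo $2\pi$.
\end{enumerate}
Now $T_{J+1-i}=E(T_1\mid y_i)$, and all these variables are bounded by $J$. By (ii) and (iii),
\[
T_{J+1-i}-(\xi_1+\dots+\xi_i)\to0\quad\text{in }L^2 .
\]
It follows that $D_k^2\to1$ and $V_k\to1$ in $L^1$ for every $k\le J$.

Let $\rho$ be the smallest $i\in\{0,\dots,J\}$ that maximizes $\sum_{j\le i}\beta_j(y_J)-ci$, and set $K=J+1-\rho$. This design depends only on the first look. Let $W$ be a simple random walk, and let $\rho_*$ be the first maximizer of $W_i-ci$ over $0\le i\le J$. By (i) and (iii),
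\[
E(T_K)\to E(W_{\rho_*}),\qquad Q\to E(\rho_*).
\]

We use two classical identities for a random walk $S$ with $S_0=0$ and integrable steps (Spitzer, 1956; Feller, 1971, Chapter XII). First, $E\max_{i\le J}S_i=\sum_{i=1}^JE(S_i^+)/i$. Second, the position of the first maximum has the same law as the number of strictly positive terms among $S_1,\dots,S_J$. With $S_i=W_i-ci$ they give
\[
E(\rho_*)=\sum_{i=1}^JP(W_i>ci),\qquad E(W_{\rho_*})=\sum_{i=1}^J\frac{E(W_i;W_i>ci)}{i}.
\]
Put $c=\gamma/\sqrt J$ and let $J\to\infty$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The central limit theorem and dominated convergence, using $E|W_i|\le\sqrt i$, give
\[
\frac{E(\rho_*)}{J}\to\frac2{\gamma^2}\int_0^\gamma x\bar\Phi(x)\,dx,\qquad \frac{E(W_{\rho_*})}{\sqrt J}\to\frac2\gamma\int_0^\gamma\varphi(x)\,dx .
\]
As $\gamma\to\infty$ the two integrals tend to $1/4$ and $1/2$, so the limit of $\{E(W_{\rho_*})\}^2/E(\rho_*)$ tends to $2$. Choosing first $\gamma$, then $J$, then $m$ large enough completes the proof. \qed

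\subsection*{Appendix D: Proof of Theorem \ref{thm:bayes}}

Give $\theta$ the prior $\pi$. Let $\widetilde\theta$ be the posterior mean and $B=E(\widetilde\theta-\theta)^2$, which is the infimum in (\ref{eq:b1}). Put $\mathcal E=E(\sigma^2/N)$. Both expectations are under the joint law.

The posterior does not depend on the stopping rule. Thus $z=\sqrt N(\theta-\bar x_N)/\sigma$ has posterior density proportional to $\exp\{-z^2/2+h(z)\}$, where $|h'|\le\delta\sqrt{n_1/N}\le\delta$ almost everywhere. Integration by parts under the posterior gives
\[
E(z)=E\{h'(z)\},\qquad \cov\{z,\,z-h'(z)\}=1 .
\]
So the posterior mean of $z$ is at most $\delta$ in absolute value, and its posterior variance $v$ satisfies $|v-1|\le\delta\sqrt v$. The last inequality implies $(1+\delta)^{-1}\le\sqrt v\le1+\delta$. Multiplying by $\sigma^2/N$ and averaging,
\[
E(\bar x_N-\widetilde\theta)^2\le\delta^2\mathcal E,\qquad (1+\delta)^{-2}\mathcal E\le B\le(1+\delta)^2\mathcal E .
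\]
By Corollary~\ref{cor:normal} and Minkowski's inequality,
\[
E(U-\theta)^2=B+E(U-\widetilde\theta)^2\le B+(\sqrt2+\delta)^2\mathcal E\le B+2(1+\delta)^2\mathcal E .
\]
The two bounds on $B$ now give (\ref{eq:b1}) and (\ref{eq:b2}). \qed

\subsection*{Appendix E: Proof of Proposition \ref{prop:alloc}}

Observe one outcome $x$ on arm 1. If $x=0$, bring both arms to size $m$ and stop. If $x=1$, bring arm 2 to size $3m$; then stop if it has at least $2m$ responses, and otherwise bring arm 1 to size $m$.

At $p_2=1/2$, the final size $(1,3m)$ has probability at most $e^{-m/6}$ by Hoeffding's inequality. In the other two cases the conventional estimator equals one of two fixed-sample estimators, each with MSE $O(1/m)$. This proves the first claim.

Let $U'$ be unbiased, and let $Z$ count the responses among the first $3m$ potential outcomes on arm 2. Since $Z$ is complete and sufficient for $p_2$ when $p_1$ is fixed,
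\[
E(U'\mid Z=z)=p_1-z/(3m)\qquad(0\le z\le3m).
\]
Given $Z=z$, the probability of any specified sequence of the first $m$ outcomes on arm 2 is a polynomial in $z$ of degree at most $m$. Hence $E(U';x=0\mid Z=z)$ is such a polynomial. By subtraction, so is $E(U'\mid x=1,Z=z)$.

For the $m+1$ values $z=2m,\dots,3m$, this last polynomial does not depend on $p_1$, because no further outcome on arm 1 is observed. By interpolation, it does not depend on $p_1$ for any $z$. So at $p_2=1/2$ the number $\gamma=E(U'\mid x=1)$ is the same for all $p_1$, and
\[
\var(U')\ge p_1\{\gamma-(p_1-1/2)\}^2 .
\]
For one of $p_1=1/4$ and $p_1=3/4$, the right-hand side is at least $\frac14\cdot\frac1{16}$. \qed

\subsection*{Appendix F: Proofs for Section \ref{sec:ex}}

{\it Proof of (\ref{eq:unif}).} Given $M_{n+1}$, the last observation is an extreme with probability $2/(n+1)$. In that case $|D_n|$ is half of an end spacing, whose second moment is $2R_{n+1}^2/\{n(n+1)\}$. Otherwise $D_n=0$. Symmetry gives $E_n(D_n)=0$, as A.3 requires, and
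\[
V_n=\frac{R_{n+1}^2}{n(n+1)^2}\le\frac{\ell^2}{2}\Big\{\frac1{n^2}-\frac1{(n+1)^2}\Big\}.
\]
Also $2|D_n|=R_{n+1}-R_n$, so $\sum_{n\ge N}D_n^2\le(\ell-R_N)^2/4$. Substitute these bounds in (\ref{eq:main}). \qed

\medskip
{\it Proof of Corollary \ref{cor:np}.} We may take $\theta=0$. Here
\[
D_n=\frac{\bar x_n-x_{n+1}}{n+1},\qquad V_n=\frac1{n^2(n+1)}\sum_{i\le n+1}(x_i-\bar x_{n+1})^2 .
\]
On $\{N\le n\}$ we have
\[
E(\bar x_n^2\mid\mathcal F_N)\le\frac{N^2\bar x_N^2}{n^2}+\frac{\sigma^2}{n},\qquad E\Big(\sum_{i\le n+1}x_i^2\Bigm|\mathcal F_N\Big)\le N\widetilde\sigma_N^2+n\sigma^2 .
\]
Since $\bar x_N^2\le\widetilde\sigma_N^2$, both $E(D_n^2\mid\mathcal F_N)$ and $E(V_n\mid\mathcal F_N)$ are at most $(\sigma^2+\widetilde\sigma_N^2)/\{n(n+1)\}$. Summing over $n\ge N$ proves the first claim.

For the second claim we use two uniformly integrable families. The variables $n^2D_n^2=(x_{n+1}-\bar x_{n+1})^2$ are uniformly integrable, and hence so are their conditional expectations $n^2V_n$. The variables $\Lambda_m=m\sup_{n\ge cm}\bar x_n^2$ are also uniformly integrable. Indeed, the $n\bar x_n^2$ are so by the central limit theorem and $E(n\bar x_n^2)=\sigma^2$, and Doob's $L^2$ inequality for the reverse submartingale $(\sqrt m\,|\bar x_n|-A)^+$, with $A$ large, transfers the property to $\Lambda_m$.

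Fix $\epsilon\in(0,1/2)$ and apply (\ref{eq:trunc}) with $l=\lceil(1+\epsilon)m\rceil$. The terms with $cm\le n\le(1-\epsilon)m$ sum to $o(1/m)$, by uniform integrability and $P\{N\le(1-\epsilon)m\}\to0$. The remaining terms sum to $O(\epsilon/m)$, because $E(D_n^2)=E(V_n)=\sigma^2/\{n(n+1)\}$. Thus
\[
m\,E\{(U-\bar x_N)^2;N<l\}+m\,E(q_le_l^2)=O(\epsilon)+o(1).
\]
On the event $N\ge l$, whose probability tends to zero, (\ref{eq:jensen}) gives
\[
m\,E(U^2;N\ge l)\le m\,E(q_lu_l^2)\le2m\,E(q_le_l^2)+2E(\Lambda_m;N\ge l)=O(\epsilon)+o(1).
\]
Also $mE(\bar x_N^2;N\ge l)\le E(\Lambda_m;N\ge l)\to0$. Since $\epsilon$ is arbitrary, $mE(U-\bar x_N)^2\to0$.

Finally, $\sqrt m(\bar x_N-\bar x_m)\to0$ in probability by Kolmogorov's maximal inequality. Its square is at most $4\Lambda_m$, so the convergence holds in $L^2$. \qed

\subsection*{Appendix G: Proofs for Section \ref{sec:actt}}

{\it Proof of (\ref{eq:actt}).} By (\ref{eq:err}), $q_2e_2=-\cov(b_1,D_1\mid M_2)$. Since $b_1\in[0,1]$ has conditional mean $1-q_2$, we get $q_2^2e_2^2\le q_2(1-q_2)V_1$. Hence
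\[
E(U-T_K)^2=E(q_2e_2^2)\le E\{(1-q_2)V_1\}.
\]
The variance formula for sampling without replacement, applied in each arm, gives
\[
V_1\le2\cdot\frac{350}{4\cdot349}\Big(\frac1{150}-\frac1{350}\Big)=\frac2{1047},
\]
and $E(1-q_2)=P(N=150)$. \qed

\medskip
{\it Proof of Theorem \ref{thm:dom}.} Rescale so that $\Delta^{(1)}\sim N(\theta,1)$. Put $t_j=N_j/n^{(1)}>1$ and $Y_j=\bar x_{N_j}\sim N(\theta,1/t_j)$. Given $Y_j=y$, the law of $\Delta^{(1)}$ is $N(y,1-1/t_j)$. Let $p_j(y)=P(\Delta^{(1)}\in A_j\mid Y_j=y)$ and $Z=E(\Delta^{(1)}-\Delta^{(2)}\mid N,\bar x_N)$.

On $\{N=N_j\}$ we have $\Delta^{(1)}-\Delta^{(2)}=(\Delta^{(1)}-Y_j)/(1-1/t_j)$. Differentiating the normal density therefore gives, on this event,
\[
Z=\frac{p_j'(Y_j)}{p_j(Y_j)},\qquad U_w=Y_j+(w-1/t_j)Z .
\]
The functions $p_j'$, $p_j''$ and $p_j'^2/p_j$ are bounded. By Stein's identity,
\[
\frac12\frac{\partial}{\partial w}\var_\theta(U_w)=E\{(U_w-\theta)Z\}=\sum_j\Big[\frac{Ep_j''(Y_j)}{t_j}+\Big(w-\frac1{t_j}\Big)E\,\frac{p_j'(Y_j)^2}{p_j(Y_j)}\Big].
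\]
The sum $\sum_jEp_j''(Y_j)$ is the second derivative in $\theta$ of $\sum_jP_\theta(N=N_j)=1$, so it vanishes. Subtracting $w$ times this sum gives
\[
\frac12\frac{\partial}{\partial w}\var_\theta(U_w)=\sum_j\Big(w-\frac1{t_j}\Big)\alpha_j,\qquad \alpha_j=-E\{p_j(Y_j)\,(\log p_j)''(Y_j)\}.
\]

The convolution of two log-concave functions is log-concave (Pr\'ekopa, 1973), so $\log p_j$ is concave. It is also real analytic. It is not affine, being nonconstant and bounded above. Hence every $\alpha_j$ is positive. The variance is therefore a strictly convex quadratic, minimized at $\sum_j\alpha_jt_j^{-1}/\sum_j\alpha_j$, which lies strictly between $1/t_r$ and $1/t_1$. In particular $U_{1/t_1}$ strictly dominates $U_1$, and $U_{1/t_r}$ strictly dominates $U_0$.

If $r=2$, take the looks at $N_1$ and $N_2$. Then $U$ and $U_{1/t_1}$ are unbiased functions of $(N,\bar x_N)$, and both equal $\bar x_N$ on $\{N=N_1\}$. On $\{N=N_2\}$ their difference is a function $H(Y_2)$ with $E_\theta\{H(Y_2)p_2(Y_2)\}=0$ for all $\theta$. Completeness of the normal family gives $H=0$ almost everywhere. \qed

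\end{document}
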